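# Fast Decentralized Gradient Descent on Changing Connected Networks at a Rate Set by the Flooding Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Song and Ye stated an $O(1/k^2)$ rate after $k$ communication rounds for decentralized smooth convex optimization on a fixed network. We prove this rate when an adversary picks a new network in every round from a family of connected $m$-node graphs that is closed under relabeling. Each node knows the smoothness constants and the parameters of the family. In each round it broadcasts one vector and a header whose length is independent of the dimension. After an initial phase, the expected error is $O(D^2\log^2 m\cdot\Lambda R^2/k^2)$, provided that the degrees are bounded or the mixing weights are tuned to the current graph. Here $D$ is the worst-case flooding time of the family, $\Lambda$ is the sum of the smoothness constants, and $R$ bounds the initial distance to a solution. In high dimension, span methods have worst-case error $\Omega(D^2\Lambda R^2/k^2)$. The logarithms disappear for every family that contains a planar graph. On an arbitrarily relabeled planar grid, the network factor in the number of rounds falls from $m$ to the optimal $\sqrt m$.**

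***Keywords*—Decentralized Computing, Time-varying Networks, Acceleration, Network Coding, Sensor Network**

## I. Introduction

A sensor network that images the subsurface must solve a large inverse problem without gathering its data in one place. A message can carry about one copy of the image, and the radio links change with weather, interference and motion. This paper asks how much such changes must slow the computation.

Node $i\in\mathcal V=\{1,\dots,m\}$, $m\ge2$, privately holds a convex function $F_i:\mathbb R^n\to\mathbb R$ with $L_i$-Lipschitz gradient. The nodes solve

$$\min_{x\in\mathbb R^n}\Big\{F(x):=\sum_{i=1}^mF_i(x)\Big\}\tag{1}$$

from a common point $x_0$ within distance $R$ of a minimizer $x^*$. Put $\Lambda=\sum_iL_i>0$. For a fixed graph, Theorem 1 of Zhao, Song and Ye [1] asserts an $O(1/k^2)$ objective bound and square-summable disagreement, with one vector sent per node and round.

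We drop the assumption that the graph is fixed. Let $\mathfrak G$ be any nonempty family of connected undirected graphs on $\mathcal V$ that is closed under permutations of the nodes. In every round an adversary picks a member of $\mathfrak G$, knowing everything except future coin tosses. Each node broadcasts to its current neighbors one vector in $\mathbb R^n$ and a header whose length does not depend on $n$ or $k$. The *flooding time* $D$ is the worst-case number of rounds needed to spread one message to all nodes when every informed node repeats it.

The paper makes two contributions.

1. We give a method whose nodes agree exactly and, after an initial phase, have expected error $O((D^2+\tau)\Lambda R^2/k^2)$. Here $\tau$ is the duration of a refresh step. One can always take $\tau=4m$. With bounded degrees, or with mixing weights tuned to the current graph, one can take $\tau=O(D^2\log^2m)$, however small the spectral gap is. This second choice uses headers of $O(m^2)$ scalars.
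2. We show that, for every family $\mathfrak G$, span methods in high dimension have worst-case error $\Omega(D^2\Lambda R^2/k^2)$. This holds even with unlimited messages and advance knowledge of the graphs.

Section II reviews earlier work. Section III presents the algorithms and proofs, Section IV applies them to specific families, and Section V concludes.

## II. Related Work

The objective bound in [1] concerns $\sum_iF_i(x^{(i)})$ at different local copies, so it is useful only together with the consensus claim. That claim fails as stated. Take $F_1(x)=x$, $F_2(x)=-x$, $L=1$, $\mathbf W=\frac12\mathbf 1\mathbf 1^T$, $\theta_k=2/(k+2)$ and a zero start. Algorithm 1 of [1] then produces $\mathbf x_k=(u_k,-u_k)^T$ with $u_{k+2}=u_{k+1}-u_k/2-1/2$. Hence $u_k\to-1$, and the outputs tend to $(-1,1)^T$. We do not use that theorem, and we measure $F$ at a single point.

Call the multiplier of $\sqrt{\Lambda R^2/\varepsilon}$ in the number of rounds needed for error $\varepsilon$ the *network factor*. Let $\chi$ be the inverse spectral gap of the mixing matrices, and take equal $L_i$ for comparison. On a fixed graph, Chebyshev acceleration gives the factor $\sqrt\chi$ [2], [3]. On changing graphs, Li and Lin [3] obtain $\chi$. Kovalev et al. [4] obtain $\chi$ for strongly convex problems and prove it optimal among bounds expressed through $\chi$ alone. Their hard sequence of stars also floods slowly, so it does not conflict with our result. Better factors have been studied under restrictions on the changes, such as slow variation [5], [6] or random edge activation [7].

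With unlimited messages one could flood all gradients in $D$ rounds. The difficulty lies in the limit of one vector per round. In the dynamic network model of Kuhn, Lynch and Oshman [8], linear network coding [9] delivers $m$ vectors in $O(m)$ rounds, as shown by Haeupler [10] and by Haeupler and Karger [11]. Combined with Nesterov's method, this gives the factor $m$. The best general factor that we know from earlier work is therefore $\min\{\chi,m\}$, which has order $D^2$ on grids of fixed dimension at least two.

Several of our tools are borrowed. Lemma 1 is a version of the pipelining results in [9]–[11]. The pull toward an anchor comes from Katyusha [12], and the learned gradient shifts come from compressed optimization [13]. The sampled matrix product is from [14]. Lemmas 2 and 3 draw on step approximations [15], spectral embeddings [16] and reweighted eigenvalues [17] from the theory of Cheeger inequalities. The lower bound uses the split quadratic chain of [18], [2], [4].

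To our knowledge, the new elements are the eigenvalue bound in terms of flooding time, the refresh built on it, and the resulting convergence rate.

## III. Algorithm Design

**Notation.** The letters $c,C$ denote positive absolute constants. Let $N(s)$ be the least size of the closed neighborhood of an $s$-element set in a graph of $\mathfrak G$. The function $N$ is nondecreasing, and $N(s)>s$ for $s<m$. Writing $N^j$ for its iterates, define

$$D_s=\min\{j:N^j(s)>m-s\}\quad(1\le s\le m/2).$$

Since the adversary can relabel the nodes, the flooding time is $D=D_1$. Let $\Delta$ be the largest degree in $\mathfrak G$. The nodes know their labels, $D$, $\Delta$ and $L_1,\dots,L_m$.

A matrix $\mathbf v\in\mathbb R^{m\times n}$ has rows $v_i^T$, with $v_i$ stored at node $i$. The rows of $\nabla\mathbf F(x)$ are the local gradients at $x$. Set

$$\vartheta=\frac{m\max_iL_i}{\Lambda}\in[1,m],\qquad p_i=\frac{L_i}{2\Lambda}+\frac1{2m},\qquad\|\mathbf v\|_p^2=\sum_i\frac{\|v_i\|^2}{p_i}.$$

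Let $B(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$, and define $B_i$ likewise for $F_i$. Summing the standard inequalities $\|\nabla F_i(x)-\nabla F_i(y)\|^2\le2L_iB_i(x,y)$ with weights $1/p_i$ gives

$$\|\nabla\mathbf F(x)-\nabla\mathbf F(y)\|_p^2\le4\Lambda B(x,y).\tag{2}$$

Edge weights $w\ge0$ are *admissible* if they sum to at most one at every node. Their Laplacian $\mathcal L_w$ has spectrum in $[0,2]$, and the mixing matrix is $\mathbf W=\mathbf I-\mathcal L_w/2$. The *uniform* weights $w_e=1/\Delta$ need no knowledge of the current graph. *Tuned* weights are the graph-dependent weights of Lemma 3. When they are used, each node is given its row of the current $\mathbf W$.

### A. Proposed Algorithms and Interpretation

An accurate sum over a changing network is expensive, whereas $D$ sampled vectors can be delivered about as fast as one. We therefore take gradient steps from samples and only occasionally update a control variate.

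To *poll* $b$ rows of $\mathbf v$ with distribution $q$, node 1 draws independent indices $i_1,\dots,i_b$ from $q$ and floods them. The vectors $v_{i_1},\dots,v_{i_b}$ are then delivered to all nodes by Lemma 1 below. A poll takes at most $2D+b$ rounds.

Node $i$ keeps a shift $h_i$, and all nodes know $H=\sum_ih_i$. A *refresh* at a common point $x$ produces new shifts $\mathbf h^+$, whose sum is again known exactly to all nodes, such that conditionally on the past

$$\mathbb E\|\nabla\mathbf F(x)-\mathbf h^+\|_p^2\le\tfrac18\|\nabla\mathbf F(x)-\mathbf h\|_p^2.\tag{3}$$

Its duration in rounds is denoted by $\tau$.

**Algorithm 1** Accelerated gradient descent with polling

Set $\tilde x=z=x_0$, $A=1/(24\Lambda)$, $\bar T=\lceil\sqrt\tau\rceil$ and $\mathbf h=\nabla\mathbf F(x_0)$. Compute $H$ by Lemma 1. Then repeat the following *epoch*.

1. Set $a=\sqrt{A/(24\Lambda)}$, $T=\min\{\bar T,\lfloor A/a\rfloor\}$, $\beta=A/(3T)$, $M_0=A/3$, $x_0^{\rm ag}=\tilde x$ and $z_0=z$.
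2. For $t=0,\dots,T-1$, set $M_{t+1}=M_t+\beta+a$ and
$$x_t^{\rm md}=(M_tx_t^{\rm ag}+\beta\tilde x+az_t)/M_{t+1}.$$
Poll $T$ rows of $\nabla\mathbf F(x_t^{\rm md})-\mathbf h$ with distribution $p$, and set
$$g_t=H+\frac1T\sum_{l=1}^T\frac{\nabla F_{i_l}(x_t^{\rm md})-h_{i_l}}{p_{i_l}},\qquad z_{t+1}=z_t-ag_t,$$
$$x_{t+1}^{\rm ag}=(M_tx_t^{\rm ag}+\beta\tilde x+az_{t+1})/M_{t+1}.$$
3. Set $A^+=A+Ta$, $z^+=z_T$ and $\tilde x^+=(M_Tx_T^{\rm ag}+\frac A3\tilde x)/A^+$.
4. Refresh at $\tilde x^+$, and continue from $(A^+,\tilde x^+,z^+,\mathbf h^+)$.

The output $\hat x_k$ after $k$ rounds is the point $\tilde x^+$ of the last completed epoch.

The refresh rests on the fact, proved below, that gossip has only $O(D)$ very slow directions. These can be removed by sampling.

**Algorithm 2** Refresh by deflated gossip, with parameters $t_0$ and $r$

Set $\mathbf e=\nabla\mathbf F(x)-\mathbf h$ and repeat the following $\lceil\log_2(16\vartheta)\rceil$ times.

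1. Gossip for $t_0$ rounds, obtaining $\mathbf y=P\mathbf e$ with $P=\mathbf W_{t_0}\cdots\mathbf W_1$.
2. Agree on a matrix $U\in\mathbb R^{m\times r}$ with orthonormal columns such that $\|(\mathbf I-UU^T)P\|_2\le\frac12$. Denote its rows by $u_i^T$.
3. Poll $4r$ rows of $\mathbf y$ with $q_i=\|u_i\|^2/r$, and form $Z=\frac1{4r}\sum_lu_{i_l}y_{i_l}^T/q_{i_l}$.
4. Replace $\mathbf e$ by $\mathbf y-UZ$ and $H$ by $H+Z^TU^T\mathbf 1$.

Return $\mathbf h^+=\nabla\mathbf F(x)-\mathbf e$. Lemma 4 specifies the parameters and implements step 2.

*Remark:* Every transmitted vector is a linear combination of gradients, and the headers contain no gradient data. A node stores $O(\Delta(D+\sqrt\tau))$ vectors. We work in exact arithmetic and make no claim about the conditioning of the decoding. Unlike Algorithm 2 of [1], the method does not search for the $L_i$.

### B. Convergence Analysis

Five lemmas precede the main theorem.

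**Lemma 1.** *Let numbered vectors $v_1,\dots,v_b$ be held by arbitrary nodes. A linear protocol with headers of $O(b)$ scalars makes them known to every node in $D+b-1$ rounds, for every graph sequence from $\mathfrak G$. In particular, a sum of $m$ vectors, one per node, can be made known to all nodes in $4m$ rounds.*

*Proof.* A packet is a pair $(\omega,\sum_l\omega_lv_l)$ with $\omega\in\mathbb R^b$. The holder of $v_l$ starts with the packet whose $\omega$ is the $l$-th unit vector. In round $t$, node $i$ sends its label and a linear combination of all packets it holds. The coefficients come from a table indexed by $i$, $t$ and the origin of the packet, which is either an index $l$ or a sender and a round.

Fix a graph sequence, a placement of the vectors and a receiver $j$. Form a digraph whose vertices are the initial packets and the transmissions $(i,t)$. Draw an arc into $(i,t)$ from every packet that $i$ holds before round $t$.

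Delete fewer than $b$ vertices. Some initial packet survives, and at least $D$ rounds contain no deleted transmission. Consider the set of nodes holding a packet that is still reachable from the survivor. This set never shrinks, and it absorbs its neighborhood in each of those $D$ rounds. So it eventually contains $j$.

By Menger's theorem, there are $b$ vertex-disjoint paths from the initial packets to packets finally held by $j$. A table of zeros and ones that forwards along these paths gives $j$ headers of rank $b$. The headers are polynomials in the table, so they have rank $b$ for almost every table. There are finitely many graph sequences, placements and receivers. Almost every table therefore works for all of them at once, and each node decodes by linear elimination.

For the last claim, send the vectors in batches of at most $D$. This takes at most $2D\lceil m/D\rceil\le4m$ rounds. □

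**Lemma 2.** *Let $\mathcal G\in\mathfrak G$, $f\in\mathbb R^m$ and $\rho\in\mathbb R_+^m$ satisfy $|f_i-f_j|\le\max\{\rho_i,\rho_j\}$ on every edge. Then some $\hat f$ with at most $D+1$ distinct entries satisfies $\|f-\hat f\|^2\le4\|\rho\|^2$.*

*Proof.* Order the nodes so that $f_1\ge\dots\ge f_m$. Put $I_i=[f_i-\rho_i,f_i+\rho_i]$ and $s_j=N^j(1)$. Let $\hat f_1=f_1$. On each block $\{s_j+1,\dots,s_{j+1}\}$, $0\le j<D$, let $\hat f$ be a median of $f$ on that block.

Fix a block with at least two elements. For integers $1\le u\le(s_{j+1}-s_j)/2$, define the nested intervals

$$J_u=[f_{s_{j+1}-u+1},\,f_{s_j+u}].$$

We claim that at least $u$ of the intervals $I_i$ contain $J_u$. Suppose not. Among the first $s_j+u$ nodes, choose a set $S$ of $s_j$ nodes whose intervals do not contain $J_u$. Its closed neighborhood has at least $s_{j+1}$ nodes, so at least $u$ of them have index above $s_{j+1}-u$. Each such node $v$ lies outside $S$ and is adjacent to some $i\in S$. One of $I_i,I_v$ contains $[f_v,f_i]\supseteq J_u$, and it must be $I_v$. This gives $u$ intervals containing $J_u$, a contradiction.

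The $u$-th largest of the lengths $|I_i\cap J_1|$ is therefore at least $|J_u|$. The median lies in every $J_u$, so the squared error on the block is at most

$$\sum_u|J_u|^2\le\sum_i|I_i\cap J_1|^2.$$

The intervals $J_1$ of different blocks have disjoint interiors. Summing over blocks bounds the error by $\sum_i|I_i|^2=4\|\rho\|^2$. □

**Lemma 3.** *Let $\mathcal G\in\mathfrak G$ and suppose $r=32(D+1)\le m$. Let $\gamma(w)$ be the mean of the $r$ smallest eigenvalues of $\mathcal L_w$. The uniform weights satisfy $\gamma(w)\ge c/(\Delta D^2)$. There are admissible weights with $\gamma(w)\ge c/(D^2\log2\Delta)$.*

*Proof.* Let $\mathcal X=\{X:0\preceq X\preceq\mathbf I,\ \operatorname{tr}X=r\}$. By Ky Fan's principle,

$$r\gamma(w)=\min_{X\in\mathcal X}\langle\mathcal L_w,X\rangle.$$

Fix $X\in\mathcal X$, and let $f$ be a centered Gaussian vector with covariance $X$. We first show that every measurable $\rho=\rho(f)$ satisfying the hypothesis of Lemma 2 has

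$$\mathbb E\|\rho\|^2\ge\frac r{2304(D+1)^2}.\tag{4}$$

Take $\hat f$ from Lemma 2, and take any $\eta>0$ with $\mathbb E\|f-\hat f\|^2\le\eta r$. Put $\sigma_i=\sqrt{X_{ii}}$ and $\mu_i=X_{ii}/r$. Call $i$ *good* if $|f_i-\hat f_i|\le\sqrt{2\eta}\,\sigma_i$. The other nodes have $\mu$-mass at most $\|f-\hat f\|^2/(2\eta r)$, so the expected mass of the good nodes is at least $1/2$.

Draw $i,j$ from $\mu$, independently of each other and of $f$. By the Cauchy–Schwarz and Jensen inequalities, with probability at least $1/(4(D+1))$ both are good and $\hat f_i=\hat f_j$. In that case

$$|f_i-f_j|\le\sqrt{2\eta}\,(\sigma_i+\sigma_j).\tag{5}$$

We now bound the probability of (5) from above. The correlation $\kappa_{ij}=X_{ij}/(\sigma_i\sigma_j)$ satisfies $\mathbb E\kappa_{ij}^2=\operatorname{tr}(X^2)/r^2\le1/r$. Thus $\kappa_{ij}>1/2$ has probability at most $4/r$. For a fixed pair with $\kappa_{ij}\le1/2$,

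$$\operatorname{Var}(f_i-f_j)\ge\sigma_i^2+\sigma_j^2-\sigma_i\sigma_j\ge(\sigma_i+\sigma_j)^2/4,$$

so (5) has probability at most $4\sqrt{\eta/\pi}\le3\sqrt\eta$. Altogether,

$$\frac1{4(D+1)}\le\frac1{8(D+1)}+3\sqrt\eta.$$

Hence $\eta\ge1/(576(D+1)^2)$, and Lemma 2 gives (4).

For uniform weights, let $\rho_i$ be the maximum of $|f_i-f_j|$ over the neighbors $j$ of $i$. Then $\|\rho\|^2\le2\Delta f^T\mathcal L_wf$. Taking expectations and using (4) proves the first claim.

For the second claim, linear programming duality gives

$$\max_{w\text{ admissible}}\langle\mathcal L_w,X\rangle=\sum_i\nu_i$$

for some $\nu\ge0$ with $\nu_i+\nu_j\ge\mathbb E(f_i-f_j)^2$ on every edge. Let $\rho_i$ be the maximum of $|f_i-f_j|$ over the neighbors with $\nu_j\le\nu_i$, or zero if there are none. This $\rho$ satisfies the hypothesis of Lemma 2. Each $\rho_i$ is the largest absolute value of at most $\Delta$ centered Gaussians of variance at most $2\nu_i$. Therefore $\mathbb E\rho_i^2\le C\nu_i\log2\Delta$.

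By (4), the maximum above is at least $cr/(D^2\log2\Delta)$ for every $X\in\mathcal X$. Both feasible sets are compact and convex, and the pairing is bilinear. The minimax theorem yields one $w$ that works for all $X$. □

**Lemma 4.** *A refresh can be implemented with each of the following durations:*

- *(a) $\tau=4m$, without mixing weights;*
- *(b) $\tau=O((\chi+D)\log2\vartheta)$, if every mixing matrix satisfies $\|\mathbf W-\mathbf 1\mathbf 1^T/m\|_2\le1-1/\chi$ for a known $\chi$;*
- *(c) $\tau=O(\Delta D^2\log2\vartheta)$, with uniform weights;*
- *(d) $\tau=O(D^2\log2\Delta\,\log2\vartheta)$, with tuned weights.*

*Algorithm 1 then uses headers of $O(D+\sqrt\tau)$ scalars in cases (a) and (b), and $O(m^2)$ scalars in cases (c) and (d).*

*Proof.* For (a), set $\mathbf h^+=\nabla\mathbf F(x)$ and sum its rows by Lemma 1. This also settles (c) and (d) when $m<32(D+1)$. In the remaining cases we use Algorithm 2, and we begin with its step 2.

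For (b), take $r=1$, $U=\mathbf 1/\sqrt m$ and $t_0=\lceil\chi\rceil$. Then $\|(\mathbf I-UU^T)P\|_2\le(1-1/\chi)^{t_0}\le1/2$.

For (c) and (d), take $r=32(D+1)$ and $t_0=\lceil2/\gamma\rceil$, where $\gamma$ is the corresponding lower bound in Lemma 3. Horn's inequality [19, Theorem 3.3.4] states that the product of the $r$ largest singular values is submultiplicative. The singular values of $\mathbf W$ are $1-\lambda/2$, where $\lambda$ runs over the eigenvalues of $\mathcal L_w$. Hence, for every graph sequence,

$$\sigma_r(P)^r\le\prod_{t=1}^{t_0}\prod_{l=1}^r\sigma_l(\mathbf W_t)\le e^{-t_0r\gamma/2}\le2^{-r}.$$

So the $r$ leading left singular vectors of $P$ form a valid $U$. To find them, the nodes also gossip the rows of the identity matrix in their headers during step 1. Node $i$ thereby learns row $i$ of $P$. They then flood all these rows in their headers for $D$ rounds, and compute $U$ by a common rule.

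We now analyze one repetition, which takes at most $t_0+3D+4r$ rounds. Condition on everything before the poll. Then $\mathbb EZ=U^T\mathbf y$, and in the Frobenius norm

$$\mathbb E\|Z-U^T\mathbf y\|_{\rm F}^2\le\frac1{4r}\sum_{i:q_i>0}\frac{\|u_i\|^2\|y_i\|^2}{q_i}\le\frac14\|\mathbf y\|_{\rm F}^2\le\frac14\|\mathbf e\|_{\rm F}^2.$$

By orthogonality,

$$\mathbb E\|\mathbf y-UZ\|_{\rm F}^2=\|(\mathbf I-UU^T)P\mathbf e\|_{\rm F}^2+\mathbb E\|Z-U^T\mathbf y\|_{\rm F}^2\le\tfrac12\|\mathbf e\|_{\rm F}^2.$$

Since $\frac m\vartheta\|\cdot\|_{\rm F}^2\le\|\cdot\|_p^2\le2m\|\cdot\|_{\rm F}^2$, the prescribed number of repetitions gives (3).

Finally, gossip preserves $\sum_ie_i$, and step 4 subtracts from this sum exactly what it adds to $H$. Thus $H+\sum_ie_i=\nabla F(x)$ throughout, and the final $H$ equals $\sum_ih_i^+$. □

**Lemma 5.** *Let $\delta(x)=F(x)-F(x^*)$. At the start of an epoch, put $V=\|\nabla\mathbf F(\tilde x)-\mathbf h\|_p^2$ and*

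$$\Psi=A\delta(\tilde x)+\frac12\|z-x^*\|^2+\frac{AV}{6\Lambda}.$$

*Then $\mathbb E\Psi^+\le\Psi$, conditionally on the past.*

*Proof.* Fix $t$, and write $y=x_t^{\rm md}$ and $\xi=g_t-\nabla F(y)$. Let $\mathbb E_t$ denote expectation given everything before the poll. The adversary cannot affect the outcome of a poll, and $H=\sum_ih_i$, so $\mathbb E_t\xi=0$. By (2),

$$\mathbb E_t\|\xi\|^2\le\frac1T\|\nabla\mathbf F(y)-\mathbf h\|_p^2\le\frac2T\big(4\Lambda B(\tilde x,y)+V\big).$$

Since $\Lambda a^2=A/24$, this reads

$$a^2\mathbb E_t\|\xi\|^2\le\beta B(\tilde x,y)+\frac{AV}{12\Lambda T}.\tag{6}$$

Let $\ell(v)=F(y)+\langle\nabla F(y),v-y\rangle$. We have $x_{t+1}^{\rm ag}-y=a(z_{t+1}-z_t)/M_{t+1}$ and $\Lambda a^2\le M_{t+1}$. As $\nabla F$ is $\Lambda$-Lipschitz,

$$M_{t+1}F(x_{t+1}^{\rm ag})\le M_t\ell(x_t^{\rm ag})+\beta\ell(\tilde x)+a\ell(z_{t+1})+\tfrac12\|z_{t+1}-z_t\|^2.$$

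Here $\ell(x_t^{\rm ag})\le F(x_t^{\rm ag})$ and $\ell(\tilde x)=F(\tilde x)-B(\tilde x,y)$. The bound $\ell(x^*)\le F(x^*)$ and the update of $z_t$ give

$$\begin{aligned}a\ell(z_{t+1})\le{}&aF(x^*)+\tfrac12\|z_t-x^*\|^2-\tfrac12\|z_{t+1}-x^*\|^2\\&-\tfrac12\|z_{t+1}-z_t\|^2-a\langle\xi,z_{t+1}-x^*\rangle.\end{aligned}$$

Since $z_{t+1}=z_t-a\nabla F(y)-a\xi$, the last term, with its sign, has conditional mean $a^2\mathbb E_t\|\xi\|^2$. Combining these facts with (6) cancels $B(\tilde x,y)$:

$$\begin{aligned}&\mathbb E_t\big[M_{t+1}\delta(x_{t+1}^{\rm ag})+\tfrac12\|z_{t+1}-x^*\|^2\big]\\&\qquad\le M_t\delta(x_t^{\rm ag})+\beta\delta(\tilde x)+\tfrac12\|z_t-x^*\|^2+\frac{AV}{12\Lambda T}.\end{aligned}\tag{7}$$

Next, $A^+=M_T+A/3$. Expanding $F$ around the weighted mean $\tilde x^+$ shows that

$$A^+\delta(\tilde x^+)+\tfrac A3B(\tilde x,\tilde x^+)\le M_T\delta(x_T^{\rm ag})+\tfrac A3\delta(\tilde x).$$

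Summing (7) over $t$ and using this inequality yields

$$\mathbb E\Big[A^+\delta(\tilde x^+)+\tfrac12\|z^+-x^*\|^2+\tfrac A3B(\tilde x,\tilde x^+)\Big]\le\Psi-\frac{AV}{12\Lambda}.\tag{8}$$

By (3) and (2), $\mathbb EV^+\le V/4+\Lambda\,\mathbb EB(\tilde x,\tilde x^+)$. The choice of $T$ ensures $A^+\le2A$, so

$$\frac{A^+\mathbb EV^+}{6\Lambda}\le\frac{AV}{12\Lambda}+\frac A3\,\mathbb EB(\tilde x,\tilde x^+).$$

Adding this to (8) proves the lemma. □

**Theorem 1.** *Run Algorithm 1 with any refresh from Lemma 4. For every adversary and every*

$$k\ge k_0:=C\big(m+(D^2+\tau)\log2\tau\big),$$

*all nodes hold the same output $\hat x_k$ after $k$ rounds, and*

$$\mathbb EF(\hat x_k)-F(x^*)\le C\,\frac{(D^2+\tau)\Lambda R^2}{k^2}.\tag{9}$$

*If the algorithm starts instead from $\mathbf h=0$ and $H=0$, the term $m$ can be dropped from $k_0$, with $R^2$ replaced by $R^2+\|\nabla\mathbf F(x_0)\|_p^2/\Lambda^2$.*

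*Proof.* All nodes compute the same $g_t$, so their iterates coincide. Let $V_0$ be the initial value of $V$. It is zero for the standard start and $\|\nabla\mathbf F(x_0)\|_p^2$ for the other. Since $\delta(x_0)\le\Lambda R^2/2$, the initial potential is at most $R^2+V_0/\Lambda^2$.

Put $\alpha=A/a=\sqrt{24\Lambda A}$. This deterministic quantity starts at $1$. By Lemma 5, after every epoch

$$\mathbb E\delta(\tilde x)\le\frac{24\Lambda}{\alpha^2}\Big(R^2+\frac{V_0}{\Lambda^2}\Big).\tag{10}$$

The update of $A$ gives $(\alpha^+)^2=\alpha^2+T\alpha$. As $T\le\alpha$, it follows that $\alpha^+\ge\alpha+T/3$. While $\alpha<\bar T$ we have $T\ge\alpha/2$, so $\alpha$ grows by a factor of at least $7/6$. After $O(\log2\tau)$ epochs, every further epoch therefore adds at least $\bar T/3$ to $\alpha$.

An epoch takes at most $\bar T(2D+\bar T)+\tau\le2\bar T(D+\bar T)$ rounds. The standard start takes at most $4m$ rounds, and the other takes none. For $k\ge k_0$ with $C$ large enough, at least $k/(8\bar T(D+\bar T))$ epochs with $T=\bar T$ have been completed. Hence $\alpha\ge k/(24(D+\bar T))$. Substituting into (10) and using $\bar T^2\le4\tau$ proves both claims. □

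For the lower bound, take $x_0=0$. In a *span method*, every vector that a node queries, sends or outputs lies in the span of the local gradients it has computed and the vectors it has received. We allow any number of gradients and vectors per round. The coefficients may be random and may depend on the entire graph sequence. Algorithm 1 is such a method.

**Theorem 2.** *Let $1\le s\le m/2$, $k\ge D_s$ and $n\ge\lfloor k/D_s\rfloor+2$. There are a graph sequence from $\mathfrak G$ and least-squares objectives with $\|x^*\|=R$ such that every output $x$ of every span method after $k$ rounds satisfies*

$$F(x)-F(x^*)\ge\frac{D_s^2\Lambda R^2}{72k^2}.$$

*In this instance $2s$ nodes have $L_i=\Lambda/(2s)$, and the others have $F_i=0$.*

*Proof.* Put $d=\lfloor k/D_s\rfloor+2\le3k/D_s$. Write $x[1],\dots,x[n]$ for the coordinates, and let $x[0]$ denote the constant $R/\sqrt d$. Fix disjoint sets $\mathcal A,\mathcal B$ of $s$ nodes each. Of the terms

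$$\frac{\Lambda}{8s}\,(x[t]-x[t+1])^2,\qquad0\le t<d,$$

each node of $\mathcal A$ holds those with even $t$, and each node of $\mathcal B$ holds those with odd $t$. These objectives have the stated smoothness. The minimum of $F$ is zero, attained at a point of norm $R$.

Let $E_l$ be the span of the first $l$ coordinate vectors. Local gradients map $E_l$ into $E_{l+1}$. They can leave $E_l$ only at $\mathcal A$ when $l$ is even, and only at $\mathcal B$ when $l$ is odd.

Divide time into phases of $D_s$ rounds. In phase $l=1,2,\dots$, call $\mathcal A$ active if $l$ is odd, and $\mathcal B$ active otherwise. We claim that at the start of phase $l$, active nodes hold only vectors in $E_l$, and all others hold only vectors in $E_{l-1}$. This is true for $l=1$, and local computation preserves it.

Let $S_0$ be the active group. In round $j<D_s$ of the phase, choose a graph in which the closed neighborhood $S_j$ of $S_{j-1}$ has exactly $N^j(s)$ nodes and avoids the other group. This is possible because $N^j(s)\le m-s$ and $\mathfrak G$ is closed under relabeling. Choose any graph in the last round. The other group receives no vector outside $E_{l-1}$ before that round. Afterwards it alone can reach $E_{l+1}$, which proves the claim for the next phase.

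After $k$ rounds all outputs lie in $E_{d-1}$, so $x[d]=0$. By the Cauchy–Schwarz inequality,

$$F(x)=\frac\Lambda8\sum_{t<d}(x[t]-x[t+1])^2\ge\frac{\Lambda R^2}{8d^2}\ge\frac{D_s^2\Lambda R^2}{72k^2}.\qquad\square$$

## IV. Network Examples

We report no numerical tests. This section evaluates the bounds for $k\ge k_0$. Optimality refers to span methods in dimension $n\ge k+2$.

### A. Arbitrary Families

Consider all problems with $\sum_iL_i\le\Lambda$. Apply Theorem 1 with Lemma 4(d), and Theorem 2 with $s=1$. For every family, the optimal network factor with tuned weights lies between $cD$ and $CD\log m$. For bounded degrees, uniform weights give $O(D\sqrt{\log m})$, and they give $O(D)$ when the $L_i$ are equal.

The headers here have $O(m^2)$ scalars, so a message has size $O(n)$ whenever $m^2\le n$. All three data sets in [1] satisfy this inequality.

### B. Planar Families

Suppose that $\mathfrak G$ contains a planar graph. By [20], removing $O(\sqrt m)$ nodes splits such a graph into two mutually nonadjacent parts of at most $2m/3$ nodes each. Order the two parts recursively and put the separator last. The outside neighbors of any initial segment then lie in the separators along one branch of the recursion, whose total size is $O(\sqrt m)$.

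Hence $N(s)\le s+O(\sqrt m)$ and $m=O(D^2)$. Lemma 4(a) and the two theorems now show that the optimal error over problems with $\sum_iL_i\le\Lambda$ is

$$\Theta(D^2\Lambda R^2/k^2).$$

This needs no mixing weights and no degree bound, and the headers have $O(D)$ scalars.

### C. Grids

Let $\mathfrak G$ consist of all relabelings of the grid of side $\ell$ and fixed dimension $q$, so that $m=\ell^q$. As in [1], use a common smoothness bound $L$, so that $\Lambda=mL$ and $\vartheta=1$. Constants in this subsection may depend on $q$.

Every set of $s\le m/2$ nodes has at least $s^{1-1/q}$ boundary edges [21]. Initial segments of the lexicographic order have at most $\ell^{q-1}$ outside neighbors. Therefore, for $s<m$,

$$\frac{\min\{s,m-s\}^{1-1/q}}{2q}\le N(s)-s\le\ell^{q-1}.$$

It follows that $D=O(\ell)$ and $D_{\lceil m/4\rceil}=\Omega(\ell)$. Uniform weights have $\chi=\Theta(\ell^2)$. By Lemma 4(b) and the two theorems, the optimal error is

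$$\Theta(\ell^2mLR^2/k^2),$$

attained with headers of $O(\ell)$ scalars. The network factors compare as follows.

| Grid, relabeled in every round | Gossip [3] | Coding all gradients [10] | This paper (optimal) |
|---|---|---|---|
| Two-dimensional | $m$ | $m$ | $m^{1/2}$ |
| Three-dimensional | $m^{2/3}$ | $m$ | $m^{1/3}$ |

The last column has order $\sqrt\chi$, the factor that Chebyshev acceleration attains when the grid never changes.

## V. Conclusion

The $O(1/k^2)$ rate sought in [1] holds in expectation, with exact consensus and one vector per message, on connected networks that change adversarially in every round. For families closed under relabeling, with bounded degrees or tuned weights, the flooding time determines the worst-case constant of span methods up to logarithms. The bounds match up to constants for families containing a planar graph, and for grids of fixed dimension with a common smoothness bound.

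The method pays for this with headers, extra memory and known parameters, and it does not improve the best rates for a known fixed graph. We leave open whether the logarithms can be removed for every family.
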